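\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\VAR}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\AMISE}{\mathrm{AMISE}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\hhat}{\widehat{\mathbf{h}}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\ptil}{\widetilde{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
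\newcommand{\eps}{\varepsilon}

\title{Asymptotically optimal bandwidth selection for parallel Bayesian kernel density estimators: a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we determine when the bandwidths of the parallel kernel density estimator of Neiswanger, Wang and Xing can be chosen from the subset posterior draws as well as they could be chosen with knowledge of the full posterior. On a single machine this requires no smoothness, by a theorem of Stone. We show that with two or more machines a threshold appears at smoothness $s=\min(1,d/4)$, where $d$ is the dimension of the parameter. We construct one selector that is asymptotically optimal for all subset posteriors when $s\ge d/4$, and for an open dense set of them when $s\ge1$. Below the threshold, every estimator loses to the best bandwidth by a factor $n^{(d-4s)/(d+4s)-o(1)}$ along a subsequence, for Baire generic subset posteriors. The same selector attains this exponent.
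\end{abstract}

\tableofcontents

\section{Introduction}

When a data set is too large for one machine, a Bayesian analysis can be carried out by splitting the data into $M$ subsets, sampling each subset posterior separately, and merging the draws at the end; see \cite{NWX,Scott,WD,WGHD}. The full posterior $p$ is proportional to the product of the subset posteriors $p_1,\dots,p_M$. Neiswanger, Wang and Xing \cite{NWX} therefore proposed the estimator
\begin{equation}\label{est}
\phat_{\hh}=\frac{\phat_1\cdots\phat_M}{\int\phat_1\cdots\phat_M},\qquad
\phat_m(x)=\frac1{N_mh_m^d}\sum_{i=1}^{N_m}K\Big(\frac{x-X_i^m}{h_m}\Big),\quad x\in\RR^d,
\end{equation}
where the $X_i^m$ are $N_m\asymp n$ draws from $p_m$ and $\hh=(h_1,\dots,h_M)$ is a bandwidth vector.

Miroshnikov and Savelev \cite{MS} studied the choice of $\hh$ for $d=1$ and densities with three derivatives. They computed the leading part of a modified mean integrated squared error, and found that the bandwidths which are best for the individual factors are not best for the product. Their optimal vector depends on the unknown densities. They suggested an iterative scheme intended to locate it without assumptions on those densities, and left its convergence open.

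We address the question behind that scheme: can the best bandwidth vector be learned from the draws at all? For a selector $\hhat$, put
\begin{equation}\label{ratio}
\ISE(\hh)=\int(\phat_\hh-p)^2\,dx,\qquad
\cR_n=\frac{\ISE(\hhat)}{\inf_{\hh\in\cH_n}\ISE(\hh)}.
\end{equation}
Here $\cH_n$ is a range that includes all choices $h_m^d\asymp n^{-\alpha_m}$ with $0<\alpha_m<1$. The selector is \emph{asymptotically optimal} if $\cR_n\to1$.

For $M=1$ the answer is classical. Following work of Hall \cite{Hall}, Stone \cite{Stone} proved that least squares cross-validation is asymptotically optimal for every bounded density on the line, however rough. Cross-validation rests on the fact that $\int\phi p$ can be estimated without bias from draws of $p$. For $M\ge2$ there are no draws from $p$, and to our knowledge no selector has been proved asymptotically optimal. The bounds in \cite{NWX,MS}, and those for products of logspline estimators in \cite{MKC}, use deterministic smoothing parameters. Partitioned cross-validation \cite{BH} concerns a split sample from a single density. Carlotti, Liu and Yao \cite{CLY} recently estimated expectations under $p$ from subset draws by regression, with convergence rates for a fixed integrand.

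Our answer depends on the smoothness $s$ of the subset posteriors through the exponent
\begin{equation}\label{gamma}
\gamma=\max\Big(0,\frac{d-4s}{d+4s}\Big).
\end{equation}
In Theorem \ref{upper} we show that a single selector, which does not use $s$, has the following properties almost surely.
\begin{itemize}
\item If $s\ge d/4$, then $\cR_n\to1$ for all subset posteriors.
\item If $s\ge1$, then $\cR_n\to1$ in every dimension, unless some convex combination of the ratios $\Delta p_m/p_m$ is constant. This exceptional set is closed and nowhere dense.
\item If $s<d/4$, then $\cR_n=o(n^\gamma)$.
\end{itemize}
In the setting of \cite{MS}, a quarter of a derivative is thus enough. So is bounded variation.

In Theorem \ref{lower} we prove the converse. If $s<\min(1,d/4)$, then for every selector there is a dense $G_\delta$ set of subset posteriors on which
\[
\limsup_{n\to\infty}\PP\big(\cR_n>n^{\gamma-\eps}\big)=1\qquad\text{for all }\eps>0 .
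\]
This remains true when $\phat_{\hhat}$ is replaced by an arbitrary estimator of $p$. Hence Stone's theorem fails, by a power of $n$, as soon as the data are split in two. Both the threshold and the power are exact.

The failure has a cause that is specific to products. Multiplying $p_1$ by $1+\xi$ and $p_2$ by $1-\xi$, where $\xi$ oscillates rapidly, hardly affects the kernel estimators but multiplies the target by $1-\xi^2$. We combine several such factors so that the target changes by a prescribed smooth function. A first layer of oscillations cancels the entire smoothing bias at one bandwidth, which makes the best estimator \eqref{est} almost $\sqrt n$-consistent although $K\ge0$. A second, finer layer moves this bandwidth without leaving a detectable trace in the draws.

Several of our tools are borrowed. The rate $n^{-4s/(4s+d)}$ and the elbow at $d/4$ are familiar from the estimation of integral functionals; see Bickel and Ritov \cite{BR} and Birg\'e and Massart \cite{BM}. Lemma \ref{block} is a multi-sample variant of the constructions of Kerkyacharian and Picard \cite{KP} and Tchetgen et al.\ \cite{TLRV}. We combine it with medians of means, Lepski's method \cite{Lep}, and a min--max comparison as in \cite{LL}. Coupled random perturbations of two nuisance functions appear in the lower bounds of \cite{RTLV,KBRW}. Correcting an error by the square of a fast oscillation goes back to Nash \cite{Nash}.

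As in \cite{MS}, $M$ is fixed and the draws are independent. Our selector is designed for its asymptotic guarantee, and we make no claim about its practical efficiency. For $d\ge5$ and $1\le s<d/4$ we do not decide whether optimality is possible on the exceptional set.

Section \ref{sec:not} fixes the hypotheses. Section \ref{sec:ise} expands $\ISE$ uniformly in $\hh$. Section \ref{sec:sel} constructs the selector, and Section \ref{sec:low} proves the lower bound. Section \ref{sec:ex} treats three examples. The appendix contains auxiliary estimates.

\section{Notation and hypotheses}\label{sec:not}

We write $\|\cdot\|_q$ for the norm of $L^q(\RR^d)$, and set $\|\cdot\|=\|\cdot\|_2$ and $K_h=h^{-d}K(\cdot/h)$. We put
\[
\ell=\log n,\qquad\kappa=e^{\sqrt{\log n}},\qquad
\Pi(f_1,\dots,f_M)=\frac{\prod_mf_m}{\int\prod_mf_m},
\]
with $\Pi=0$ if the denominator vanishes. The same convention applies in \eqref{est}. Note that $\kappa$ grows faster than any power of $\ell$ and more slowly than any power of $n$. The following hypotheses are always in force.
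\begin{enumerate}
\renewcommand{\labelenumi}{\textbf{(H\arabic{enumi})}}
\item The integers $d\ge1$ and $M\ge2$ are fixed. The tuple $\pp=(p_1,\dots,p_M)$ consists of bounded probability densities on $\RR^d$. Their product $p^*$ satisfies $\lambda:=\int p^*>0$, and $p=p^*/\lambda$.
\item The draws $X_i^m\sim p_m$, $1\le i\le N_m(n)$, are mutually independent, and $n\le N_m(n)\le Dn$ for a constant $D$.
\item $K$ is an even, nonnegative Schwartz function with $\int K=1$ and $\int yy^{\top}K(y)\,dy=k_2I$.
\item The bandwidths range over
$\cH_n=\{\hh:\ \kappa/n\le h_m^d\le1/\kappa\ \text{ for all }m\}$.
\end{enumerate}
We fix a grid $\cG_n\subset\cH_n$ of at most $n^{3M}$ points that approximates every $\hh\in\cH_n$ to within $n^{-3}$ in each coordinate. We define
\begin{equation}\label{piV}
\bar p_m=K_{h_m}*p_m,\qquad\pi_\hh=\Pi(\bar p_1,\dots,\bar p_M),\qquad
V(\hh)=\frac{\|K\|^2}{\lambda^2}\sum_{m=1}^M\frac1{N_mh_m^d}\int p_m\prod_{k\ne m}p_k^2 .
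\end{equation}
The integrals in $V$ are positive because $\lambda>0$. Therefore, on $\cH_n$,
\begin{equation}\label{Vsize}
V(\hh)\asymp\sum_m(nh_m^d)^{-1},\qquad c\kappa/n\le V(\hh)\le C/\kappa .
\end{equation}

Constants $c,C>0$ do not depend on $n$ or $\hh$, and $n$ is taken large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in any bandwidth or test function on which it depends. Polynomially many such events hold simultaneously w.o.p. By the Borel--Cantelli lemma they then hold almost surely for all large $n$.

Like \cite{MS}, we measure smoothness in both $L^1$ and $L^\infty$.

\begin{definition}
For $s>0$, let $j$ be the largest integer less than $s$ and put
\[
\|f\|_{(s)}=\sum_{q\in\{1,\infty\}}\bigg(\sum_{|\alpha|\le j}\|\partial^\alpha f\|_q+\sum_{|\alpha|=j}\sup_{y\ne0}\frac{\|\partial^\alpha f(\cdot+y)-\partial^\alpha f\|_q}{|y|^{s-j}}\bigg).
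\]
Let $\cP_s$ be the set of tuples satisfying {\rm(H1)} with $\sum_m\|p_m\|_{(s)}<\infty$, with the topology of this norm. Let $\cP_s^0$ be the closure in $\cP_s$ of the tuples with entries in $C_c^\infty$.
\end{definition}

The classes $\cP_s$ decrease in $s$, and the densities considered in \cite{MS} belong to $\cP_3$. The space $\cP_s^0$ is a Baire space, since it is the relatively open part $\{\lambda>0\}$ of a closed subset of a Banach space.

If $s\ge1$, each $p_m$ is Lipschitz and belongs to $H^1$. On the open set $U=\{p>0\}$ we put $u_m=\log p_m$ and define $W_m=\Delta p_m/p_m$ as a distribution:
\begin{equation}\label{Wdef}
\langle W_m,\psi\rangle=-\int\nabla p_m\cdot\nabla(\psi/p_m)=\int\big(|\nabla u_m|^2\psi-\nabla u_m\cdot\nabla\psi\big),\qquad\psi\in C_c^\infty(U).
\end{equation}

\begin{definition}
A tuple in $\cP_1$ is \emph{degenerate} if $\sum_ma_mW_m$ is constant on $U$ for some $a_m\ge0$ with $\sum_ma_m=1$.
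\end{definition}

\section{Asymptotic analysis of $\ISE$}\label{sec:ise}

\subsection{Uniform expansion}

We first show that the random loss is equivalent to a deterministic one. No smoothness is needed. For $M=1$, results of this kind are in \cite{Stone,MH}.

\begin{theorem}\label{expansion}
There is a deterministic sequence $\eps_n\to0$ such that w.o.p.
\[
\sup_{\hh\in\cH_n}\left|\frac{\ISE(\hh)}{\|\pi_\hh-p\|^2+V(\hh)}-1\right|\le\eps_n .
\]
Moreover, w.o.p.\ replacing any $\hh\in\cH_n$ by its approximation in $\cG_n$ changes $\phat_\hh$ by at most $C/n$ in $L^2$.
\end{theorem}

\begin{proof}
Fix $\hh\in\cG_n$, write $V=V(\hh)$, and set
\[
e_m=\phat_m-\bar p_m,\qquad\lambda_\hh=\int\prod_m\bar p_m,\qquad
G_m=\lambda_\hh^{-1}\prod_{k\ne m}\bar p_k,\qquad Z=\sum_mG_me_m .
\]
The $\bar p_m$ are bounded and tend to $p_m$ in $L^1$, uniformly on $\cH_n$. Thus $\lambda_\hh\to\lambda$ and the $G_m$ are bounded.

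The function $Z$ is the sum of the independent centered terms $N_m^{-1}G_m\,(K_{h_m}(\cdot-X_i^m)-\bar p_m)$. Each has $L^2$ norm at most $C(V/n)^{1/2}$ and $L^1$ norm at most $C/n$. For a fixed $\phi\in L^2$,
\begin{equation}\label{weakvar}
\EXP\langle Z,\phi\rangle^2\le\sum_mN_m^{-1}\|p_m\|_\infty\|K_{h_m}*(G_m\phi)\|^2\le C\|\phi\|^2/n .
\end{equation}
The inequalities of Bernstein and Hoeffding give, w.o.p.,
\begin{equation}\label{lin}
|\langle Z,\pi_\hh-p\rangle|\le\ell^2n^{-1/2}\|\pi_\hh-p\|,\qquad\Big|\int Z\Big|\le\ell^2n^{-1/2}.
\end{equation}

Write $\prod_m\phat_m=\lambda_\hh(\pi_\hh+Z+R)$. Every term of $R$ contains at least two of the $e_m$, so Lemma \ref{noise} gives $\|R\|_1+\|R\|\le C\ell^3V$ w.o.p. Put $\eta=\ell^3\kappa^{-1/2}$, which tends to zero. By \eqref{Vsize}, both $\ell^3V$ and $\ell^2n^{-1/2}$ are $O(\eta V^{1/2})$. Dividing $\pi_\hh+Z+R$ by its integral $1+\int Z+\int R$, we obtain
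\begin{equation}\label{linearize}
\|\phat_\hh-\pi_\hh-Z\|\le C\eta V^{1/2},\qquad
|\langle Z,\pi_\hh-p\rangle|\le C\eta V^{1/2}\|\pi_\hh-p\| .
\end{equation}

Next, $h^dK_h^2*p_m\to\|K\|^2p_m$ in $L^1$ as $h\to0$. Hence, uniformly in $\hh$,
\[
\EXP\|Z\|^2=\sum_m\frac1{N_m}\int G_m^2\big(K_{h_m}^2*p_m-\bar p_m^2\big)=(1+o(1))V .
\]
By Lemma \ref{tal}, \eqref{weakvar} and \eqref{Vsize},
\[
\PP\Big(\big|\|Z\|-\EXP\|Z\|\big|>Cx(V/\kappa)^{1/2}\Big)\le2e^{-x},\qquad x\ge1 .
\]
Integrating gives $\VAR\|Z\|\le CV/\kappa$, and then the choice $x=\ell^2$ gives $\|Z\|^2=(1+o(1))V$ w.o.p. With \eqref{linearize} and a union bound, this proves the expansion on $\cG_n$.

Finally, admissible bandwidths with $|h-h'|\le n^{-3}$ satisfy $\|K_h-K_{h'}\|_q\le C/n$ for $q=2,\infty$. By Lemma \ref{product}, passing from $\hh$ to its grid point moves $\phat_\hh$ and $\pi_\hh$ by at most $C/n=o(V^{1/2})$. It changes $V$ by a factor $1+o(1)$. This completes the proof.
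\end{proof}

\subsection{Bias of nondegenerate tuples}

The biases of different machines may cancel. For Lipschitz densities they can do so to leading order only in the degenerate case.

\begin{lemma}[\bf bias bound]\label{rigid}
If $\pp\in\cP_1$ is nondegenerate, then $\|\pi_\hh-p\|\ge c|\hh|^2$ for all sufficiently small $\hh$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence $\hh\to0$ along which $\|\pi_\hh-p\|=o(|\hh|^2)$ and $h_m^2/|\hh|^2\to a_m$. Let $\psi\in C_c^\infty(U)$ have integral zero. The function $\phi=\psi/p^*$ is Lipschitz with compact support, and $\int\phi p^*=0$. Thus
\[
\lambda_\hh\int\phi\,(\pi_\hh-p)=\int\phi\Big(\prod_m\bar p_m-\prod_mp_m\Big)=\sum_m\int(\bar p_m-p_m)F_m,\qquad
F_m=\phi\prod_{k<m}\bar p_k\prod_{k>m}p_k .
\]
Here $F_m\to\psi/p_m$ in $H^1$. The Fourier multiplier of $f\mapsto h^{-2}(K_h*f-f)$ is bounded in modulus by $k_2|\xi|^2/2$ and converges to $-k_2|\xi|^2/2$. By Plancherel's identity and dominated convergence,
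\[
h_m^{-2}\int(\bar p_m-p_m)F_m\to\tfrac12k_2\langle W_m,\psi\rangle .
\]
Hence $\sum_ma_mW_m$ annihilates every test function of integral zero, and so it is constant. This is a contradiction.
\end{proof}

\begin{lemma}[\bf genericity]\label{generic}
For $s\ge1$, the nondegenerate tuples are open and dense in $\cP_s$ and in $\cP_s^0$.
\end{lemma}

\begin{proof}
For a fixed $\psi$, the pairing \eqref{Wdef} is continuous in $\pp$. Since the weights $(a_m)$ range over a compact set, limits of degenerate tuples are degenerate.

For density, take $M$ disjoint balls in $U$. In the $m$th ball choose $\zeta_m,\psi_m\in C_c^\infty$ with $\int\psi_m=0$ and $\int|\nabla\zeta_m|^2\psi_m=1$. Let $p_m^\tau\propto p_me^{\tau\zeta_m}$. By \eqref{Wdef}, the matrix $(\langle W_m^\tau,\psi_k\rangle)_{k,m}$ has monic quadratics in $\tau$ on its diagonal and constants elsewhere. Its determinant is therefore nonzero for all small $\tau\ne0$. For such $\tau$ the tuple $\pp^\tau$ is nondegenerate, and $\pp^\tau\to\pp$ as $\tau\to0$.
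\end{proof}

\section{An asymptotically optimal bandwidth selector}\label{sec:sel}

In this section $\pp\in\cP_s$ for some $s>0$, and
\[
\sigma=\min(s/d,1/4),\qquad\gamma=\frac{1-4\sigma}{1+4\sigma},\qquad r_n=\ell^4n^{(\gamma-1)/2}.
\]
This $\gamma$ agrees with \eqref{gamma}. On each machine we reserve $\lceil\ell^2\rceil$ blocks of $\nu=\lfloor n/\ell^6\rfloor$ draws for validation. Their total size is $n'\le2n/\ell^4$.

\subsection{Integrals against the product}

To compare the losses of two functions $f$ and $g$ we need $\int(f-g)p^*$ and $\int p^*$. In what follows, either $\phi\in L^2$ and $[\phi]=\|\phi\|$, or $\phi\equiv1$ and $[\phi]=1$. The estimates must not use any smoothness of $\phi$.

Fix a bounded, compactly supported function $\Lambda$ with integral one whose moments of orders $1,\dots,d$ vanish. Let $S_k$ be convolution with $k\Lambda(k^{1/d}\,\cdot)$, and let $S_\infty$ be the identity. Taylor's formula gives
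\begin{equation}\label{approx}
\|p_m-S_kp_m\|_q\le Ck^{-\sigma},\qquad1\le q\le\infty,\quad k\ge1 .
\end{equation}
Let $\mu_m$ be the empirical measure of one block on machine $m$, and set
\[
\rho_m=\mu_m-S_\nu\mu_m,\qquad\rho_m^k=S_k\mu_m-S_\nu\mu_m .
\]
Let $1\le\theta\le\sqrt\nu$. For $I\subset\{1,\dots,M\}$ we put $U_\emptyset=1$, $U_{\{i\}}=\rho_i$, and, if $|I|\in\{2,3\}$,
\[
U_I=\sum_{i\in I}\rho_i\prod_{m\in I\setminus\{i\}}\rho_m^k-(|I|-1)\prod_{m\in I}\rho_m^k,\qquad k=\nu\theta^{2/(|I|-1)} .
\]
Each product contains at most one singular measure, so we may define
\[
\Gamma_\theta(\phi)=\sum_{|I|\le3}\int\phi\;U_I\prod_{m\notin I}S_\nu\mu_m .
\]

\begin{lemma}[\bf one block]\label{block}
Uniformly in $\phi$ and $\theta$,
\[
\Big|\EXP\Gamma_\theta(\phi)-\int\phi p^*\Big|\le C[\phi](\nu\theta^2)^{-2\sigma},\qquad
\VAR\,\Gamma_\theta(\phi)\le C[\phi]^2\,\frac{\theta^2}\nu .
\]
\end{lemma}

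\begin{proof}
\emph{Bias.} By multilinearity and independence, taking expectations replaces each $\mu_m$ by $p_m$. We compare the result with the identity
\[
p^*=\sum_I\prod_{m\in I}(p_m-S_\nu p_m)\prod_{m\notin I}S_\nu p_m .
\]
The terms with $|I|\le1$ agree. For $|I|\in\{2,3\}$, write $p_m-S_\nu p_m=\EXP\rho_m^k+\delta_m$, where $\delta_m=p_m-S_kp_m$. Then $\EXP U_I$ is the part of $\prod_{m\in I}(\EXP\rho_m^k+\delta_m)$ of degree at most one in the $\delta_m$. By \eqref{approx}, the omitted terms have $L^1$ and $L^2$ norms bounded by constant multiples of
\[
(\nu\theta^2)^{-2\sigma}\ \ \text{if }|I|=2,\qquad
(\nu\theta)^{-2\sigma}\nu^{-\sigma}\ \ \text{if }|I|=3,\qquad
\nu^{-4\sigma}\ \ \text{if }|I|\ge4 .
\]
Since $\theta^2\le\nu$, the first quantity is the largest.

\emph{Variance.} After multiplying out, $\Gamma_\theta(\phi)$ is a fixed linear combination of statistics $\int\phi\prod_mS_{k_m}\mu_m$. In each of them all $k_m\ge\nu$, and the machines can be relabelled so that
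\[
\prod_{m\ge2}(k_m/\nu)\le\theta^2 .
\]
Only $k_1$ may be infinite. Let $\Lambda_m$ be the kernel of $S_{k_m}$, read as a point mass if $k_m=\infty$.

Expand $\mu_m=p_m+(\mu_m-p_m)$. The resulting terms are orthogonal and are indexed by the set $A$ of centered factors. For $A\ne\emptyset$, the corresponding term has second moment at most $\nu^{-|A|}\EXP H_A^2$, where
\[
H_A=\int\phi(y)\prod_{m\in A}\Lambda_m(y-X_1^m)\prod_{m\notin A}S_{k_m}p_m(y)\,dy .
\]
Let $i=\min A$. We apply the Cauchy--Schwarz inequality with respect to $|\Lambda_i|(y-X_1^i)\,dy$, and use $\EXP\Lambda_m(y-X_1^m)^2\le Ck_m$ for $m\in A\setminus\{i\}$. This gives
\[
\EXP H_A^2\le C\int\phi^2\,(|\Lambda_i|*p_i)\prod_{m\in A\setminus\{i\}}k_m\le C[\phi]^2\prod_{m\in A\setminus\{i\}}k_m .
\]
Since $1\notin A\setminus\{i\}$, we conclude that $\nu^{-|A|}\EXP H_A^2\le C[\phi]^2\theta^2/\nu$.
\end{proof}

Let $T_\theta(\phi)$ be a median of the $\lceil\ell^2\rceil$ independent copies of $\Gamma_\theta(\phi)$ given by the blocks. Let $\Theta=\{1,2,4,\dots\}\cap[1,\sqrt\nu]$. We define $T(\phi)=T_{\widehat\theta}(\phi)$, where $\widehat\theta$ is the smallest $\theta\in\Theta$ such that
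\[
|T_\theta(\phi)-T_{\theta'}(\phi)|\le\ell\,[\phi]\,\theta'\nu^{-1/2}\qquad\text{for all }\theta'\in\Theta\text{ with }\theta'\ge\theta .
\]
This definition does not involve $s$.

\begin{lemma}[\bf adaptation]\label{adapt}
For each fixed $\phi$, w.o.p.\ $|T(\phi)-\int\phi p^*|\le C[\phi]r_n$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, each copy of $\Gamma_\theta(\phi)$ lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-\ell^2/8}$.

Let $\theta_0$ be the largest element of $\Theta$ not exceeding $\nu^{\gamma/2}$. For $\theta\ge\theta_0$ we have $(\nu\theta^2)^{-2\sigma}\le C\theta\nu^{-1/2}$. Lemma \ref{block} therefore gives, w.o.p.,
\[
\Big|T_\theta(\phi)-\int\phi p^*\Big|\le C[\phi]\theta\nu^{-1/2}\qquad\text{for all }\theta\in\Theta\text{ with }\theta\ge\theta_0 .
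\]
Once $\ell\ge2C$, this implies $\widehat\theta\le\theta_0$. Comparing $T_{\widehat\theta}$ with $T_{\theta_0}$, we bound the error by $(\ell+C)[\phi]\theta_0\nu^{-1/2}\le C[\phi]r_n$.
\end{proof}

\subsection{Comparison of candidates}

For $f,g\in L^2$ we estimate $\|f-p\|^2-\|g-p\|^2$ by
\begin{equation}\label{Ddef}
\mathcal D(f,g)=\|f\|^2-\|g\|^2-2\,\frac{T(f-g)}{T(1)},
\end{equation}
where the quotient is set to zero if $T(1)\le0$. The next statement applies to candidates produced by any merging method.

\begin{proposition}\label{select}
Let $\mathcal F\subset L^2$ be a family of at most $n^{C}$ functions, independent of the validation blocks. Let $\widehat f$ minimize $\max_{g\in\mathcal F}\mathcal D(f,g)$ over $f\in\mathcal F$. Then w.o.p.
\[
\|\widehat f-p\|\le\min_{f\in\mathcal F}\|f-p\|+Cr_n .
\]
\end{proposition}

\begin{proof}
Condition on $\mathcal F$ and write $e_f=\|f-p\|$. By Lemma \ref{adapt} there is $r=Cr_n$ such that, w.o.p.\ for all pairs,
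\[
|\mathcal D(f,g)-(e_f^2-e_g^2)|\le2r\|f-g\|\le2r(e_f+e_g).
\]
Consequently,
\[
(e_f-r)^2-(e_g+r)^2\le\mathcal D(f,g)\le(e_f+r)^2-(e_g-r)^2 .
\]
Let $f_0$ attain $e=\min_fe_f$. The right inequality gives $\max_g\mathcal D(f_0,g)\le(e+r)^2-(e-r)_+^2\le4re+r^2$. By the definition of $\widehat f$, the same bound holds for $\mathcal D(\widehat f,f_0)$. The left inequality now yields
\[
(e_{\widehat f}-r)^2\le(e+r)^2+4re+r^2\le(e+3r)^2,
\]
so $e_{\widehat f}\le e+4r$.
\end{proof}

\subsection{The selector and its oracle inequality}

\begin{algorithm}[ht]
\caption{Selection of the bandwidth vector}\label{alg}
\begin{algorithmic}[1]
\State Reserve the validation blocks on each machine.
\State For each $\hh\in\cG_n$, compute the estimator \eqref{est} from the other draws. Call it $\ptil_\hh$.
\State Compute $\mathcal D(\ptil_\hh,\ptil_{\hh'})$ for $\hh,\hh'\in\cG_n$ from the validation blocks, using \eqref{Ddef}.
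\State Let $\hhat\in\cG_n$ minimize $\max_{\hh'}\mathcal D(\ptil_\hh,\ptil_{\hh'})$.
\State Return $\phat_{\hhat}$, computed from all the draws.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let $s>0$ and $\pp\in\cP_s$. The output of Algorithm \ref{alg} satisfies, w.o.p.,
\begin{equation}\label{oracle}
\|\phat_{\hhat}-p\|\le\Big(1+\frac C{\log n}\Big)\inf_{\hh\in\cH_n}\|\phat_\hh-p\|+C(\log n)^4\,n^{-\min\left(\frac12,\frac{4s}{4s+d}\right)} .
\end{equation}
Consequently, almost surely:
\begin{itemize}
\item[$(i)$] if $s\ge d/4$, then $\cR_n\to1$;
\item[$(ii)$] if $s\ge1$ and $\pp$ is nondegenerate, then $\cR_n\to1$;
\item[$(iii)$] if $s<d/4$, then $\cR_n=o(n^\gamma)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\ptil_m$ and $p_m^{\rm val}$ be the kernel estimators built from the unreserved and the reserved draws of machine $m$. Then
\[
\phat_m-\ptil_m=\frac{n'}{N_m}\big((p^{\rm val}_m-\bar p_m)-(\ptil_m-\bar p_m)\big).
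\]
By Lemma \ref{noise}, w.o.p.\ the functions $\phat_m$ and $\ptil_m$ are bounded and
\[
\|\phat_m-\ptil_m\|\le C\ell\,(n'/n)^{1/2}V(\hh)^{1/2}\le C\ell^{-1}V(\hh)^{1/2}.
\]
Lemma \ref{product} and Theorem \ref{expansion} then give, for all $\hh\in\cG_n$,
\[
\|\phat_\hh-\ptil_\hh\|\le C\ell^{-1}V(\hh)^{1/2}\le C\ell^{-1}\|\phat_\hh-p\| .
\]
Thus the errors of $\phat_\hh$ and $\ptil_\hh$ agree up to a factor $1+O(1/\ell)$. Proposition \ref{select}, applied to $\{\ptil_\hh\}$, proves \eqref{oracle} with $\cG_n$ in place of $\cH_n$. By Theorem \ref{expansion}, passing to $\cH_n$ costs at most $C/n$.

Theorem \ref{expansion} and \eqref{Vsize} give $\inf_{\cH_n}\ISE\ge c\kappa/n$. Hence
\[
\cR_n^{1/2}\le1+C/\ell+C\ell^4\kappa^{-1/2}n^{\gamma/2},
\]
which proves $(i)$ and $(iii)$. In case $(ii)$, Lemma \ref{rigid} improves the lower bound to
\[
\inf_{\cH_n}\ISE\ge c\inf_\hh\big(|\hh|^4+n^{-1}|\hh|^{-d}\big)\ge cn^{-4/(d+4)} .
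\]
On the other hand, $r_n^2\le\ell^8n^{-\min(1,\,8/(d+4))}=o(n^{-4/(d+4)})$. This proves $(ii)$.
\end{proof}

\begin{remark}\rm
For the Gaussian kernel the result also holds for the true mean integrated squared error, without the modification introduced in \cite{MS} to handle the normalizing constant. Indeed, $\phat_\hh$ is then a mixture of Gaussian densities with covariance $k_2(\sum_mh_m^{-2})^{-1}I$, so $\ISE\le Cn$ on $\cH_n$ for every sample. The exceptional events are therefore negligible, and in cases $(i)$ and $(ii)$
\[
\EXP\,\ISE(\hhat)\le(1+o(1))\inf_{\hh\in\cH_n}\EXP\,\ISE(\hh).
\]
\end{remark}

\section{Impossibility of selection below the threshold}\label{sec:low}

Throughout this section $0<s<\min(1,d/4)$.

\subsection{Preliminary estimates}

Let $w(x)=(1+|x|^2)^{-d}$. We call $f$ \emph{regular} if $f=we^u$, where $u$ and all its derivatives are bounded. In that case
\begin{equation}\label{peetre}
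|\partial^\alpha f(x-y)|\le C_\alpha(1+|y|)^{2d}w(x),\qquad f(x-y)\ge c(1+|y|)^{-2d}w(x).
\end{equation}
Tuples of regular densities belong to $\cP_s^0$, as one sees by cutting off the tails. They are dense there, because adding a small multiple of $w$ to a density in $C_c^\infty$ makes it regular. The perturbation in Lemma \ref{generic} preserves regularity. Hence the regular tuples $\ff=(f_1,\dots,f_M)$ for which
\begin{equation}\label{nonconst}
W=\sum_m\Delta f_m/f_m\quad\text{is not constant}
\end{equation}
are dense in $\cP_s^0$.

We fix such a tuple $\ff$ and an integer $J\ge1$. Constants may depend on both. We also fix $b\in(1,1/s)$, which is possible because $s<1$, and set
\begin{equation}\label{params}
h=n^{-\frac1{J(d+5)}},\qquad\omega=h^{-b},\qquad\Omega=n^{\frac2{4s+d}},\qquad\delta=\Omega^{-2s},\qquad z_j=h(1+j\delta),\quad1\le j\le2J .
\end{equation}
Then $\delta^2=n^{\gamma-1}$ and $n^2\delta^2=\Omega^d$. For large $n$ the vectors $\mathbf z_j=(z_j,\dots,z_j)$ belong to $\cH_n$. For $|z|\le1$ we define
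\[
L(z,x)=\sum_m\log\int K(y)\frac{f_m(x-zy)}{f_m(x)}\,dy,\qquad
f=\Pi(\ff),\qquad\pi^z=\frac{e^{L(z,\cdot)}f}{\int e^{L(z,\cdot)}f}.
\]
For $z>0$ we have $\pi^z=\Pi(K_z*f_1,\dots,K_z*f_M)$.

\begin{lemma}[\bf smoothed products]\label{sep}
For every multiindex $\alpha$ we have $|\partial_x^\alpha L|\le C_\alpha z^2$ and $|\partial_z\partial_x^\alpha L|\le C_\alpha|z|$. Moreover, there is $c_0>0$ such that
\[
\|\pi^{z_i}-\pi^{z_j}\|\ge2c_0h^2\delta\qquad\text{for }i\ne j .
\]
\end{lemma}

\begin{proof}
By \eqref{peetre} and (H3), all derivatives of $L$ are bounded on $[-1,1]\times\RR^d$. The function $L$ is even in $z$, with $L(0,\cdot)=0$ and $\partial_z^2L(0,\cdot)=k_2W$. This gives the first claim, and also the expansion
\[
\partial_z\pi^z=\pi^z\Big(\partial_zL-\int\pi^z\partial_zL\Big)=k_2z\,f\Big(W-\int fW\Big)+O(z^2)\qquad\text{in }L^2 .
\]
The leading term is nonzero by \eqref{nonconst}. Integration from $z_i$ to $z_j$ proves the second claim.
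\end{proof}

The next lemma produces two oscillating factors with a prescribed product. Let
\[
\chi(z)=z\big((1-e^{-z^2})/z^2\big)^{1/2}.
\]
This function is smooth and odd, and $1-\chi(z)^2=e^{-z^2}$.

\begin{lemma}[\bf factorization]\label{factor}
Let $0<t\le1\le\beta$. Let $\Phi$ be smooth, with $t\le\Phi\le Ct$ and $|\nabla\Phi|\le Ct$. Let $(\psi_l)$ be a locally finite family of smooth functions with $\sum_l\psi_l^2=1$ and $|\nabla\psi_l|\le C\beta$, such that each point lies in at most $2^d$ of their supports. Then
\[
A^\pm=\prod_l\big(1\pm\chi(\sqrt\Phi\,\psi_l)\big)
\]
are positive and satisfy, for every function $g$ with $\|g\|_{(s)}<\infty$,
\[
A^+A^-=e^{-\Phi},\qquad|A^\pm-1|\le C\sqrt t,\qquad\|g(A^\pm-1)\|_{(s)}\le C\sqrt t\,\beta^s\|g\|_{(s)} .
\]
\end{lemma}

\begin{proof}
Positivity follows from $|\chi|<1$, and $A^+A^-=\prod_le^{-\Phi\psi_l^2}=e^{-\Phi}$. We have $|\chi(z)|\le|z|$ and $|\nabla(\sqrt\Phi\,\psi_l)|\le C\sqrt t\,\beta$. Hence $|A^\pm-1|\le C\sqrt t$ and $|\nabla A^\pm|\le C\sqrt t\,\beta$. It follows that $|A^\pm(x+y)-A^\pm(x)|\le C\sqrt t\,(\beta|y|)^s$, which gives the last bound since $s<1$.
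\end{proof}

We apply the lemma to the functions
\[
\Phi_0=C_0h^2-L(h,\cdot),\qquad\Phi_j=C_0h^2\delta+L(h,\cdot)-L(z_j,\cdot),\quad1\le j\le2J .
\]
By Lemma \ref{sep}, for a large constant $C_0$ they satisfy its hypotheses with $t=h^2$ and $t=h^2\delta$, respectively.

\subsection{Cancellation of the bias}

Let $A^\pm$ be the factors obtained from $\Phi_0$ and the two functions $\cos\omega x_1$ and $\sin\omega x_1$. Put
\[
g_1=f_1A^+,\qquad g_2=f_2A^-,\qquad g_m=f_m\quad(m\ge3).
\]
Then $\Pi(g_1,\dots,g_M)=\pi^h$ and $\|g_m-f_m\|_{(s)}\le Ch^{1-bs}\to0$. Let $\PP_0$ be the law of the draws when the subset posteriors are $g_m/\int g_m$.

\begin{lemma}[\bf first layer]\label{first}
With $\PP_0$-probability tending to one,
\[
\|\phat_{\mathbf z_j}-\pi^{z_j}\|\le C\ell\,(nh^d)^{-1/2}\qquad\text{for }1\le j\le2J .
\]
\end{lemma}

\begin{proof}
For $m=1,2$ we have $g_m(x)-f_m(x)=F(x,\omega x_1)$, where
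\[
F(x,\tau)=f_m(x)\Big[\big(1\pm\chi(\sqrt{\Phi_0(x)}\cos\tau)\big)\big(1\pm\chi(\sqrt{\Phi_0(x)}\sin\tau)\big)-1\Big].
\]
Since $\chi$ is odd, the two linear terms change sign under $\tau\mapsto\tau+\pi$, and the cross term changes sign under $\tau\mapsto-\tau$. So $F$ has mean zero in $\tau$, and $F=\sum_{l\ne0}F_l(x)e^{il\tau}$. By Lemma \ref{sep} and \eqref{peetre}, $|\partial^\alpha F_l|\le C_\alpha w$ uniformly in $l$ and $n$.

For $z\in[h,2h]$ and any integer $q\ge2$, integrating by parts $q$ times in $y_1$ gives
\[
\Big|\int K_z(x-y)F_l(y)e^{il\omega y_1}\,dy\Big|\le C_q(|l|\omega h)^{-q}\,w(x).
\]
Now $\omega h$ is a positive power of $n$. Summing over $l$ with $q$ large, we obtain
\[
|K_z*g_m-K_z*f_m|\le Cw/n,\qquad\text{and hence}\qquad\int g_m=1+O(1/n).
\]
The densities $g_m/\int g_m$ are bounded uniformly in $n$. By Lemma \ref{noise}, the estimators $\phat_m$ with bandwidth $z_j$ are w.o.p.\ bounded and within $C\ell(nh^d)^{-1/2}$ of $K_{z_j}*f_m$ in $L^2$. Lemma \ref{product} finishes the proof.
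\end{proof}

\subsection{An undetectable change of the best bandwidth}

Choose $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{l\in\mathbb Z^d}\psi(\cdot-l)^2=1$. For a sign sequence $\xi\in\{-1,1\}^{\mathbb Z^d}$, let
\[
B^\pm_{j,\xi}(x)=\prod_l\Big(1\pm\xi_l\,\chi\big(\sqrt{\Phi_j(x)}\,\psi(\Omega x-l)\big)\Big).
\]
These are the factors of Lemma \ref{factor} for $\Phi_j$ and the family $\xi_l\psi(\Omega x-l)$. Let $\pp^{j,\xi}$ be the tuple of densities proportional to
\[
g_1B^+_{j,\xi},\quad g_2B^-_{j,\xi},\quad g_3,\ \dots,\ g_M .
\]
For each $n$ this tuple is regular, so it lies in $\cP_s^0$. Since $(h^2\delta)^{1/2}\Omega^s=h$, Lemma \ref{factor} gives
\begin{equation}\label{close}
\pp^{j,\xi}\to\ff\quad\text{in }\cP_s,\quad\text{uniformly in }j\text{ and }\xi .
\end{equation}
The product of its entries is proportional to $e^{-\Phi_0-\Phi_j}f$. Therefore
\begin{equation}\label{target}
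\Pi(\pp^{j,\xi})=\pi^{z_j}\qquad\text{exactly, for every }\xi .
\end{equation}
Let $\PP_{j,\xi}$ be the law of the draws under $\pp^{j,\xi}$. Let $\PP_j$ be its average over independent uniform signs.

\begin{lemma}[\bf second layer]\label{second}
For each $j$, the total variation distance between $\PP_j$ and $\PP_0$ tends to zero.
\end{lemma}

\begin{proof}
Write $B_{1,\xi}=B^+_{j,\xi}$, $B_{2,\xi}=B^-_{j,\xi}$, and $B_{m,\xi}=1$ for $m\ge3$. Consider $M$ independent Poisson processes, with intensities $2N_mg_m$ under the null hypothesis and $2N_mg_mB_{m,\xi}$ under the alternative $\xi$. The total masses are $2N_m(1+o(1))$, uniformly in $\xi$. With probability tending to one we can therefore pick $N_m$ points at random from the $m$th process, and these have the law of the draws. So it suffices to prove the claim for the Poisson processes.

Let $\xi'$ be an independent copy of $\xi$. By the exponential formula for Poisson processes, the likelihood ratio of the mixture has second moment, under the null hypothesis, equal to
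\[
\EXP\exp\Big(\sum_QY_Q\Big),\qquad
Y_Q=\sum_{m=1}^22N_m\int_Qg_m(B_{m,\xi}-1)(B_{m,\xi'}-1).
\]
Here $Q$ runs over the cubes $\Omega^{-1}(l+[0,1]^d)$, $l\in\mathbb Z^d$. We have $\EXP B_{m,\xi}(x)=1$ for every $x$, so $\EXP Y_Q=0$. By Lemma \ref{factor},
\[
|Y_Q|\le y_Q:=Cnh^2\delta\int_Qw .
\]

The variable $Y_Q$ depends only on the signs indexed by $l+\{0,1\}^d$. Sorting the cubes by $l$ modulo $2$, we obtain $2^d$ classes, within each of which the $Y_Q$ are independent. H\"older's inequality and Hoeffding's lemma yield
\[
\log\EXP\exp\Big(\sum_QY_Q\Big)\le2^{d-1}\sum_Qy_Q^2\le Cn^2h^4\delta^2\Omega^{-d}=Ch^4\to0 .
\]
Thus the chi-square divergence tends to zero, and so does the total variation distance.
\end{proof}

\subsection{The lower bound and the threshold}

\begin{theorem}\label{lower}
Let $0<s<\min(1,d/4)$, and let $\check p_n$ be any sequence of $L^2$-valued estimators based on the draws. There is a dense $G_\delta$ set of tuples $\pp\in\cP_s^0$ for which
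\[
\limsup_{n\to\infty}\ \PP_{\pp}\Big(\|\check p_n-p\|^2>n^{\gamma-\eps}\inf_{\hh\in\cH_n}\ISE(\hh)\Big)=1\qquad\text{for every }\eps>0 .
\]
\end{theorem}

\begin{proof}
Let $F_{n,J}(\pp)$ be the displayed probability with $\eps=1/J$, and put
\[
O_J=\bigcup_{n\ge J}\big\{\pp\in\cP_s^0:\ F_{n,J}(\pp)>1-1/J\big\}.
\]
Every tuple in $\bigcap_JO_J$ has the required property. By Baire's theorem it suffices to show that each $O_J$ is open and dense.

For fixed $n$, convergence in $\cP_s$ implies convergence of the law of the draws in total variation and of $p$ in $L^2$. For fixed draws, both sides of the strict inequality defining $F_{n,J}$ are continuous in $p\in L^2$. By Fatou's lemma $F_{n,J}$ is lower semicontinuous, so $O_J$ is open.

For density, take a regular tuple $\ff$ satisfying \eqref{nonconst} and carry out the construction above. By Lemma \ref{sep}, the $2J$ events $\{\|\check p_n-\pi^{z_j}\|<c_0h^2\delta\}$ are disjoint. One of them has $\PP_0$-probability at most $1/(2J)$. For that $j$, Lemma \ref{first} shows that
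\[
E=\Big\{\|\check p_n-\pi^{z_j}\|\ge c_0h^2\delta,\quad\|\phat_{\mathbf z_j}-\pi^{z_j}\|\le C\ell(nh^d)^{-1/2}\Big\}
\]
has $\PP_0$-probability at least $1-1/(2J)-o(1)$. This event does not depend on $\xi$. By Lemma \ref{second}, for large $n$ there is a sign sequence with $\PP_{j,\xi}(E)>1-1/J$.

By \eqref{target}, the full posterior of $\pp^{j,\xi}$ is $p=\pi^{z_j}$. On $E$ we thus have
\[
\|\check p_n-p\|^2\ge c_0^2h^4n^{\gamma-1},\qquad\inf_{\cH_n}\ISE\le C\ell^2n^{-1}h^{-d}.
\]
By \eqref{params}, $\ell^{-2}h^{d+4}n^{1/J}\to\infty$. Hence $\pp^{j,\xi}\in O_J$ for large $n$. By \eqref{close}, $\ff$ lies in the closure of $O_J$. Since such tuples $\ff$ are dense, so is $O_J$.
\end{proof}

Combining Theorem \ref{upper}, Theorem \ref{lower} and Lemma \ref{generic}, we obtain the threshold.

\begin{corollary}
Let $M\ge2$ and $s>0$.
\begin{itemize}
\item[$(i)$] For $d\le4$, a selector with $\cR_n\to1$ in probability on all of $\cP_s$ exists if and only if $s\ge d/4$.
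\item[$(ii)$] For every $d$, a selector with $\cR_n\to1$ in probability on a non-meagre subset of $\cP_s^0$ exists if and only if $s\ge\min(1,d/4)$.
\item[$(iii)$] For $s<\min(1,d/4)$, a selector with $\cR_n=O_{\PP}(n^a)$ on all of $\cP_s$ exists if and only if $a\ge(d-4s)/(d+4s)$.
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Smooth subset posteriors}

For $s>2$ put $B_m=\frac{k_2}{2\lambda}\Delta p_m\prod_{k\ne m}p_k$, $b_m=B_m-p\int B_m$, and
\[
\AMISE(\hh)=\Big\|\sum_mh_m^2b_m\Big\|^2+V(\hh).
\]
For $d=1$ this is the leading term found in \cite{MS}, with the factor $\lambda^{-2}$ retained in the variance. Its minimizer is the vector that their iteration seeks.

\begin{proposition}
Let $s>2$ and let $\pp\in\cP_s$ be nondegenerate. Then $\AMISE$ has a unique minimizer $\hh^{\rm opt}$ in $(0,\infty)^M$, and $\widehat h_m/h_m^{\rm opt}\to1$ almost surely for every $m$.
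\end{proposition}

\begin{proof}
Taylor's formula gives $\pi_\hh-p=\sum_mh_m^2b_m+o(|\hh|^2)$ in $L^2$. By Lemma \ref{rigid} and homogeneity, $\|\sum_mh_m^2b_m\|\ge c|\hh|^2$. Theorem \ref{expansion} then shows that $\ISE/\AMISE\to1$ uniformly on $\cH_n$.

In the variables $t_m=n^{2/(d+4)}h_m^2$ we have, with constants $c_m>0$,
\[
n^{4/(d+4)}\AMISE=\Big\|\sum_mt_mb_m\Big\|^2+\sum_mc_m\frac n{N_m}\,t_m^{-d/2}.
\]
This function is strictly convex, and it tends to infinity both at the boundary of $(0,\infty)^M$ and as $|t|\to\infty$. So it has a unique minimizer, which stays in a compact subset of $(0,\infty)^M$. In particular $\hh^{\rm opt}\in\cH_n$, and Theorem \ref{upper} gives $\AMISE(\hhat)/\AMISE(\hh^{\rm opt})\to1$. The claim follows on passing to subsequences along which the ratios $n/N_m$ converge.
\end{proof}

Nondegeneracy holds whenever all $p_m$ are positive and $|\nabla\log p_m(x)|\to\infty$ as $|x|\to\infty$, for instance for normal densities. Indeed, \eqref{Wdef} gives
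\[
\langle W_m,\psi^2\rangle\ge\tfrac12\int|\nabla u_m|^2\psi^2-2\int|\nabla\psi|^2 .
\]
The right side tends to infinity as $\psi$ is translated to infinity, while $\int\psi^2$ stays fixed.

\subsection{Subset posteriors whose biases cancel}

Let $d=1$, $M=2$, and
\[
p_{1,2}(x)\propto\operatorname{sech}(x)\,\exp\big(\pm\sqrt2\arctan(\sinh x)\big).
\]
These densities are Schwartz functions. The exponent has derivative $\pm\sqrt2\operatorname{sech}x$, so
\[
\frac{p_1''}{p_1}+\frac{p_2''}{p_2}=2\big(1-2\operatorname{sech}^2x\big)+4\operatorname{sech}^2x=2 .
\]
Thus $b_1+b_2=0$. Along $h_1=h_2\to\infty$ the function $\AMISE$ decreases to zero, so it has no minimizer and cannot be used to define an optimal bandwidth.

For $h_1=h_2=h$ we have $\bar p_1\bar p_2=(1+k_2h^2)p_1p_2+O(h^4)$ in $L^1\cap L^2$, and therefore $\|\pi_\hh-p\|=O(h^4)$. Theorem \ref{expansion} and Theorem \ref{upper}$(i)$ give $\ISE(\hhat)=O(n^{-8/9})$ almost surely. The selector thus finds the cancellation by itself, and improves on the usual rate $n^{-4/5}$ of nonnegative kernels.

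\subsection{Discontinuous subset posteriors}

Let $d=1$ and let each $p_m$ have bounded variation. This covers uniform and truncated normal densities, and gamma densities with shape parameter at least one. In this case
\[
\|p_m-S_kp_m\|_q\le Ck^{-1/q},\qquad1\le q\le\infty .
\]
Every omitted term in the proof of Lemma \ref{block} contains two factors of the form $p_m-S_kp_m$ with $k\ge\nu$, and its other factors are bounded. By H\"older's inequality, the bias of $\Gamma_\theta(\phi)$ is at most $C[\phi]\nu^{-1/2}$ for every $\theta$. This bias bound is the only use of smoothness in the proof of Theorem \ref{upper}$(i)$. Hence $\cR_n\to1$ almost surely for all such subset posteriors.

\section{Appendix}

\begin{lemma}[\bf normalized products]\label{product}
Let $f_m$ and $g_m$ be probability densities bounded by $B$, with $\int\prod_mg_m\ge\lambda_0>0$. Put $\eta=\sum_m\|f_m-g_m\|$. There is $C=C(B,M,\lambda_0)$ such that $\eta\le1/C$ implies
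\[
\|\Pi(f_1,\dots,f_M)-\Pi(g_1,\dots,g_M)\|\le C\eta .
\]
\end{lemma}

\begin{proof}
We have $\prod_mf_m-\prod_mg_m=\sum_m(f_m-g_m)\prod_{k<m}f_k\prod_{k>m}g_k$. Since $M\ge2$, the cofactor of $f_m-g_m$ is bounded in both $L^2$ and $L^\infty$. So the difference of the products is $O(\eta)$ in $L^1$ and in $L^2$. For small $\eta$ both normalizing constants are at least $\lambda_0/2$, and the claim follows.
\end{proof}

\begin{lemma}[\bf noise on one machine]\label{noise}
Let $\mu$ be the empirical measure of $N$ independent draws from a density $f\le B$. Put $e=K_h*\mu-K_h*f$ and $v=(Nh^d)^{-1}$. The following bounds hold w.o.p., uniformly in such $f$.
\begin{itemize}
\item[$(i)$] For any $N$ and $h$, $\|e\|\le C\ell v^{1/2}$.
\item[$(ii)$] If $n/2\le N\le Dn$ and $\kappa/n\le h^d\le1$, then $\|e\|_\infty\le C\ell^2v^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\EXP\|e\|^2\le\|K\|^2v$. Changing one draw changes $\|e\|$ by at most $2\|K\|(v/N)^{1/2}$. The bounded differences inequality gives $\PP\big(\|e\|>(1+\ell)\|K\|v^{1/2}\big)\le e^{-\ell^2/2}$, which proves $(i)$.

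For $(ii)$ we use Rosenthal's inequality in the following form \cite{JSZ}: for independent centered $Y_i$ and $q\ge2$,
\[
\EXP\Big|\sum_iY_i\Big|^q\le(Cq)^q\Big[\Big(\sum_i\EXP Y_i^2\Big)^{q/2}+\sum_i\EXP|Y_i|^q\Big].
\]
We apply it to $e(x)$ and integrate in $x$. The function $N^{-1}K_h^2*f$ has both supremum and integral at most $Cv$, and $v\le1$. Hence
\[
\EXP\|e\|_q^q\le(Cq)^q\big(v^{q/2}+v^{q-1}\big)\le(Cqv^{1/2})^q .
\]
With $q=\ell$, Markov's inequality gives $\|e\|_q\le C\ell^2v^{1/2}$ outside an event of probability $\ell^{-\ell}$.

Finally, $|\nabla e|\le Ch^{-d-1}\le Cn^2$. If $\|e\|_\infty\ge1/n$, then $|e|\ge\|e\|_\infty/2$ on a ball of radius $cn^{-3}$, and so $\|e\|_q\ge c\|e\|_\infty$ for $q=\ell$. If $\|e\|_\infty<1/n$, the bound is immediate.
\end{proof}

The last lemma is Talagrand's concentration inequality, in the two-sided form of Klein and Rio \cite[Theorems 1.1 and 1.2]{KR}, applied to the unit ball of $L^2$.

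\begin{lemma}[\bf concentration of the norm]\label{tal}
Let $Z$ be a finite sum of independent centered random elements of $L^2$, each of norm at most $b$. Suppose that $\EXP\langle Z,\phi\rangle^2\le\varsigma^2$ whenever $\|\phi\|\le1$. Then, with an absolute constant $C$ and for all $x>0$,
\[
\PP\Big(\big|\|Z\|-\EXP\|Z\|\big|>C\sqrt{(\varsigma^2+b\,\EXP\|Z\|)\,x}+Cbx\Big)\le2e^{-x}.
\]
\end{lemma}

\end{document}
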